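# Quality control station configuration with holding costs: polynomial time for most prices but, under ETH, not for all

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the joint choice of quality control stations (QCSs) and production rate in an unreliable serial line of $N$ machines, when work in process incurs positive holding costs. Arrivals are Poisson, processing times are exponential and inspection is error-free. Penn and Raviv gave a polynomial algorithm for maximizing the profit rate when holding costs vanish, and an approximation method otherwise.

We present an exact algorithm for the problem with holding costs. For every line, every price bound $\bar r$ and every $T\ge1$, it runs in time $T$ times a polynomial at all selling prices in $[0,\bar r]$, except for a fraction of at most $1/T^2$. Its worst case time is $N^{O(\log N)}$ times a polynomial. Under the Exponential Time Hypothesis (ETH) this exponent has the best possible order, so exceptional prices are unavoidable. The lower bound holds even when the only costs are one common holding cost and one common fixed cost per QCS.

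*Keywords:* Quality control; Serial production line; Holding costs; Smoothed analysis; Quasi-polynomial time

## 1. Introduction

The placement of inspection stations along a production line has been studied since the work of Lindsay and Bishop [10]; see the surveys [11,17]. Penn and Raviv [14,15] replaced the traditional objective, the profit per product, by the profit per time unit. A QCS relieves the machines after it of defective products, so the QCS configuration and the production rate have to be chosen together.

For zero holding costs they solved this problem in $O(N^4)$ time [15], and Raviv [16] later treated rework. The algorithm of [15] rests on the fact that a profitable optimal solution saturates some station, which leaves only $O(N^2)$ rates to examine. With holding costs a saturated station is infinitely expensive, and each of the $2^N$ configurations may have its own best rate. For this case [14] gives a dynamic program for a fixed rate, and a branch and bound method that approximates the maximum profit. We know of no earlier polynomial exact algorithm or hardness result for the joint problem.

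We prove three results for Poisson arrivals, exponential processing times, error-free inspection and positive holding costs.

* An exact optimum can be found in $T$ times polynomial time for all selling prices in $[0,\bar r]$ except a fraction $1/T^2$, the exceptional set depending on the line. In particular, a random change of the price by at most one percent makes the expected time polynomial, whatever the other data are (Theorem 4.4 and Corollary 4.5).
* At every price, $N^{O(\log N)}$ times polynomial time suffices (Proposition 3.3).
* Under ETH, $N^{o(\log N)}$ times polynomial time does not suffice (Theorem 5.4). This holds already for the objective "revenue minus work in process minus a constant times the number of QCSs".

Thus, under ETH, the decision version of the problem is neither polynomially solvable nor NP-hard.

The first result is a smoothed analysis in the sense of Spielman and Teng [18]. The related analyses of Beier and Vöcking [2] and Nikolova et al. [13] perturb a whole vector of coefficients, whereas we perturb one number. We use the $O(N^2)$ saturating rates of [15] to cut the rate axis into cells on which the relevant costs have bounded curvature. We then combine quantitative forms of two known principles: a generic linear term produces quadratic growth at the optimum (see [5]), and second order bounds limit clustering in branch and bound [6].

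The second result adapts Gusfield's argument for parametric shortest paths [8]. The third uses a mirrored recursion inspired by the constructions of Carstensen [3], Mulmuley and Shah [12], and Gajjar and Radhakrishnan [7]. Those works bound the number of breakpoints from below, which does not exclude a fast algorithm for finding the best one. Our reduction makes all the candidates nearly equally profitable, and does so using only the yields and speeds of the machines.

Section 2 describes the model. Section 3 treats cost minimization and the worst case algorithm, Section 4 the main algorithm, and Section 5 the lower bound. Section 6 contains closing remarks.

## 2. Preliminaries and notations

We follow the notation of [15]. Products arrive in a Poisson stream of rate $a$ and visit the machines $M_1,\dots,M_N$ in order. Machine $M_i$ has mean processing time $x_i>0$ and cost $c_i\ge0$ per product. It keeps a non-defective product non-defective with probability $p_i\in(0,1]$, independently of the other products and of the processing times. Defective products stay defective. Put $q_{0i}=p_1\cdots p_i$ and $q_{00}=1$.

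A *configuration* $Y\subseteq\{1,\dots,N\}$ lists the machines that are followed by a QCS. The QCS after $M_i$ discards exactly the defective products. It has mean inspection time $x'_i\ge0$, cost $c'_i\ge0$ per product and fixed cost $f'_i\ge0$ per time unit.

Every station is a single exponential server with an unlimited buffer. A product waiting or in service costs $h_i>0$ per time unit at $M_i$, and $h'_i>0$ at its QCS. A non-defective finished product is sold at the *price* $r_G\ge0$, and a defective one incurs a penalty $r_B\ge0$.

If the last QCS before a station follows $M_i$, then the flow through that station is $aq_{0i}$, with $i=0$ if there is no such QCS. The line is a Jackson network, so a station with utilization $\rho$ holds on average $\psi(\rho)=\rho/(1-\rho)$ products. We set $\psi(\rho)=\infty$ for $\rho\ge1$. For $0\le i<j\le N$ let

$$w_{ij}(a)=\sum_{k=i+1}^{j}\bigl[aq_{0i}c_k+h_k\psi(aq_{0i}x_k)\bigr]+aq_{0i}c'_j+h'_j\psi(aq_{0i}x'_j)+f'_j,$$

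and for $0\le i\le N$ let

$$w_{i,N+1}(a)=\sum_{k=i+1}^{N}\bigl[aq_{0i}c_k+h_k\psi(aq_{0i}x_k)\bigr]+a(q_{0i}-q_{0N})r_B .$$

The cost per time unit, $C(Y,a)$, is the weight of the increasing path from $0$ to $N+1$ whose inner vertices form $Y$. With $R=q_{0N}r_G$, the profit per time unit is

$$P(Y,a)=Ra-C(Y,a).$$

The *Profit Maximization Problem* is to maximize $P(Y,a)$ over all $Y$ and all $a\ge0$. Let $Y^*(a)$ be a configuration of least cost at rate $a$, let $C^*(a)$ be its cost, and let $P^*(a)=Ra-C^*(a)$. Neither $Y^*$ nor $C^*$ depends on the price.

A station with mean time $x>0$ and flow $aq_{0i}$ is saturated at the rate $v=1/(q_{0i}x)$. Hence

$$C(Y,a)=f(Y)+c(Y)a+\sum \frac{ha}{v-a}\qquad(0\le a<U(Y)).\tag{1}$$

Here $f(Y),c(Y)\ge0$, the sum has one term for each of at most $2N$ stations, and $U(Y)$ is the least of their saturating rates. The function $C(Y,\cdot)$ is strictly convex on $[0,U(Y))$, tends to infinity at $U(Y)$, and is infinite from there on.

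Let $\mathscr U$ be the set of all possible saturating rates that do not exceed $1/x_1$. Then $|\mathscr U|\le N(N+1)$, and $U(Y)\in\mathscr U$ for every $Y$.

All data are rational. The input also includes a bound $\bar r>0$ with $r_G\le\bar r$, and we put $\bar R=q_{0N}\bar r$. We write $s$ for the bit length of the input without $r_G$. An *exact solution* is an optimal configuration together with its best rate, given as an algebraic number.

**Observation 2.1.** *Given a list of configurations that contains an optimal one, an exact solution can be found in polynomial time per member of the list. Its profit can be compared with a given rational number in polynomial time.*

Indeed, the best rate for $Y$ is either $0$ or the unique root of $\partial_aC(Y,a)=R$ in $(0,U(Y))$. By (1) this is a polynomial equation of degree at most $4N$. Root isolation, and the decision of first order sentences over the reals with a fixed number of variables, take polynomial time [1].

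## 3. The cost minimization problem

For a rational $a$, the weights $w_{ij}(a)$ and a shortest path can be computed in $O(N^2)$ arithmetic operations. This gives $Y^*(a)$ and $C^*(a)$, and is essentially the dynamic program of [14,15]. We refer to one such computation as a *call*.

We next examine how $Y^*(a)$ varies with $a$. Let $\mathscr B$ consist of $\mathscr U$ and the real zeros of all nonzero differences of two rational functions of the form (1), taken over all pairs of configurations.

**Proposition 3.1.** *There is an integer $D=s^{O(1)}$, computable from $s$, such that distinct points of $\mathscr B$ are more than $2^{-D}/x_1$ apart.*

**Proof.** Each point of $\mathscr B$ is a root of a nonzero integer polynomial of degree at most $4N+1$ whose coefficients have $s^{O(1)}$ bits. Two points are roots of the product of their polynomials. Distinct roots of a nonzero integer polynomial of degree $n$ with $\tau$-bit coefficients are at least $2^{-O(n(\tau+n))}$ apart [1, Chapter 10]. $\square$

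**Algorithm 3.2.** (*Enumeration Algorithm*).

**Input:** A QCS system. **Output:** An exact solution.

At stage $d$ the segment $[0,1/x_1]$ is cut at finitely many points into open intervals. For each interval and each pair $i\le j$ we store a path from $i$ to $j$ that is shortest, throughout the interval, among the paths with at most $2^d$ arcs. Nothing is stored if all these paths have infinite weight.

1. At stage $0$, cut at the points of $\mathscr U$. Store the trivial paths and the arcs of finite weight.
2. To pass to the next stage, treat each interval separately. The candidates for $(i,j)$ are the concatenations of the stored paths for $(i,k)$ and $(k,j)$, where $i\le k\le j$. Cut the interval at all zeros of nonzero differences between two candidates for the same pair. On each part, store a shortest candidate for each pair.
3. After stage $\lceil\log_2(N+1)\rceil$, apply Observation 2.1 to the configurations stored for $(0,N+1)$ and to the empty configuration.

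**Proposition 3.3.** *Algorithm 3.2 is correct, and its running time is $N^{O(\log N)}$ times a polynomial in the input length.*

**Proof.** On an interval of stage $0$ each arc weight is finite everywhere or infinite everywhere. In step 2 the order of the candidates is constant on each part. So the stored paths are as claimed.

An interval gives rise to $O(N^4)$ differences, each with $O(N)$ zeros. Hence each stage multiplies the number of intervals by $O(N^5)$. Every cut point is a root of a polynomial of polynomial size, so each interval is processed in polynomial time.

Let $(Y,a^*)$ be optimal. If $a^*=0$, then the empty configuration is optimal. Otherwise some final interval contains all rates slightly below $a^*$. Its configuration costs at most as much as $Y$ at these rates, and by continuity also at $a^*$. $\square$

## 4. The profit maximization problem

We first divide $[0,1/x_1]$ into closed intervals called *cells*. Let $h_{\min}$ be the least holding cost. Let $\zeta$ be the largest integer power of two with $\zeta^2\le h_{\min}\min\mathscr U/\bar R$. For consecutive points $a'<a''$ of $\mathscr U\cup\{0\}$, cut $[a',a'']$ at the points

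$$a''-2^{-j}(a''-a'),\qquad j=1,2,\dots,$$

until the last piece has length at most $\zeta/2$. This gives $O(N^2s)$ cells.

If $C^*$ is infinite at the left end of a cell, then it is infinite on the whole cell, and we discard the cell. For each remaining cell $I$, of length $|I|$, put

$$P_I(R)=\max_{a\in I}\bigl(Ra-C^*(a)\bigr),\qquad \ell_d=2^{-d}|I|,\qquad \eta_d=\bar R\,\ell_d^2/|I| .$$

Let $G_d$ be the grid of step $\ell_d$ on $I$, including both ends.

**Proposition 4.1.** *Let $(Y,a^*)$ maximize $P$ subject to $a^*\in I$. Then every point $a\in G_d$ nearest to $a^*$ satisfies $P^*(a)\ge P_I(R)-\eta_d$. If $a^*$ is interior to $I$, then $C(Y,\cdot)$ is finite on all of $I$.*

**Proof.** If $a^*$ is an end of $I$, then $a=a^*$. So let $a^*$ be interior. Then $\partial_aP(Y,a^*)=0$, and (1) gives

$$\sum\frac{hv}{(v-a^*)^2}\le R\le\bar R.\tag{2}$$

We claim that every $v$ in this sum satisfies $v\ge\max I+|I|$. Let $I$ be a piece of $[a',a'']$. Since $U(Y)\in\mathscr U$ and $U(Y)>a^*>a'$, we have $v\ge a''$. This proves the claim unless $I$ is the last piece. For the last piece, (2) gives $v-a^*\ge\zeta\ge2|I|$, and the claim follows again.

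Hence $C(Y,\cdot)$ is finite on $I$. Moreover, for every $a\in I$ we have $v-a\ge|I|$ and $v-a^*\le2(v-a)$. Therefore

$$\partial_a^2C(Y,a)=\sum\frac{2hv}{(v-a)^3}\le\frac{8}{|I|}\sum\frac{hv}{(v-a^*)^2}\le\frac{8\bar R}{|I|}.$$

By Taylor's formula, $P(Y,a)\ge P_I(R)-4\bar R(a-a^*)^2/|I|$. A nearest grid point has $|a-a^*|\le\ell_d/2$. $\square$

**Algorithm 4.2.** (*Refinement Algorithm*).

**Input:** A QCS system and a bound $\bar r\ge r_G$. **Output:** An exact solution.

1. For each remaining cell $I$, let $S_0=G_0$ and do the following for $d=0,\dots,D$.
   * Make a call at each $a\in S_d$, and record $Y^*(a)$ if its cost is finite.
   * *Keep* the points $a\in S_d$ with $P^*(a)\ge\max_{S_d}P^*-\eta_d$.
   * Let $S_{d+1}$ consist of the kept points and their neighbors in $G_{d+1}$.
2. Apply Observation 2.1 to the recorded configurations.

**Proposition 4.3.** *Algorithm 4.2 is correct at every price in $[0,\bar r]$. Every point kept in cell $I$ at step $d$ satisfies $P^*(a)\ge P_I(R)-2\eta_d$.*

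**Proof.** Fix $I$, and let $(Y,a^*)$ be as in Proposition 4.1. We show by induction that the points of $G_d$ nearest to $a^*$ belong to $S_d$ and are kept. They belong to $S_d$ when $d=0$. Whenever they belong to $S_d$ they are kept, by Proposition 4.1. Finally, a nearest point of $G_{d+1}$ lies within $\frac32\ell_{d+1}$ of a nearest point of $G_d$, so it is that point or one of its neighbors in $G_{d+1}$.

It follows that $\max_{S_d}P^*\ge P_I(R)-\eta_d$, which proves the second assertion.

It remains to show that some recorded configuration has cost $C^*(a^*)$ at $a^*$. This is clear if $a^*\in S_D$. Otherwise, by the construction of $S_D$, there are $a^-,a^+\in S_D$ with $a^-<a^*<a^+$ and $a^+-a^-=\ell_D$.

By Proposition 3.1, one of the intervals $[a^-,a^*)$ and $(a^*,a^+]$ contains no point of $\mathscr B$. Let $Y'$ be the configuration recorded at its closed end. There $C(Y',\cdot)\le C(Y,\cdot)<\infty$. This inequality holds on the whole interval, and by continuity at $a^*$. Thus $Y'$ attains the profit $P_I(R)$. Since some remaining cell contains an optimal rate, the algorithm is correct. $\square$

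**Theorem 4.4.** *There is a polynomial $g$ with the following property. Fix all data except the price, and let $\varphi\ge1$. Let $r_G$ be a random point of $[0,\bar r]$ that lies in any interval of length $\xi$ with probability at most $\varphi\xi/\bar r+2^{-D}$. Then the expected number of calls made by Algorithm 4.2 is at most $g(s)\sqrt\varphi$.*

**Proof.** The cells, the grids and $D$ do not depend on $r_G$. Fix a cell $I$ and a step $d$.

The function $P_I$ is defined for all real $R$. It is convex and its slopes lie in $I$. So its second derivative is a nonnegative measure $\mu$ of total mass at most $|I|$. For $\tau>0$,

$$P_I(R+\tau)-2P_I(R)+P_I(R-\tau)=\int\bigl(\tau-|R-u|\bigr)_+\,d\mu(u)\le\tau\,\mu\bigl((R-\tau,R+\tau)\bigr).\tag{3}$$

Let $a_{\min}$ and $a_{\max}$ be the extreme kept points. By Proposition 4.3,

$$P_I(R+\tau)\ge P_I(R)-2\eta_d+\tau a_{\max},\qquad P_I(R-\tau)\ge P_I(R)-2\eta_d-\tau a_{\min}.$$

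Adding these inequalities and using (3), we obtain

$$a_{\max}-a_{\min}\le\mu\bigl((R-\tau,R+\tau)\bigr)+4\eta_d/\tau .$$

By Fubini's theorem, the expectation of the first term on the right is

$$\int\Pr\bigl(|R-u|<\tau\bigr)\,d\mu(u)\le|I|\bigl(2\varphi\tau/\bar R+2^{-D}\bigr).$$

Take $\tau=2^{-d}\bar R/\sqrt\varphi$. Then the expectation of $a_{\max}-a_{\min}$ is at most $(6\sqrt\varphi+1)\ell_d$. Hence at most $6\sqrt\varphi+2$ points are kept in expectation.

Since $|S_0|=2$ and each kept point contributes at most three points to $S_{d+1}$, the expected number of calls is $O(N^2sD\sqrt\varphi)$. $\square$

All calls are made at rates of bit length $s^{O(1)}$. So the running time is at most the number of calls times a polynomial in the input length.

**Corollary 4.5.**

1. *For every line and every $T\ge1$, the prices in $[0,\bar r]$ at which Algorithm 4.2 makes more than $Tg(s)$ calls form a set of measure at most $\bar r/T^2$.*
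2. *Given a line, a price $r>0$ and a rational $\omega\in(0,1]$, a randomized algorithm finds a price in $[r,(1+\omega)r]$ and an exact solution for that price, in expected time $\omega^{-1/2}$ times a polynomial.*

**Proof.** Step 1 uses the price only through comparisons with finitely many thresholds. So the set in part 1 is a finite union of intervals. Suppose its measure is $\bar r/\varphi>0$. Theorem 4.4, applied to the uniform distribution on this set, gives $T\le\sqrt\varphi$.

For part 2, take $\bar r=2r$ and the price $r(1+\omega j2^{-D})$, with $j$ uniform in $\{0,\dots,2^D-1\}$. Theorem 4.4 applies with $\varphi=2/\omega$. $\square$

Interleaving Algorithms 3.2 and 4.2 gives one algorithm with both time bounds.

## 5. A lower bound for the exceptional prices

Call a system *plain* if $r_B=0$ and, for all $i$, we have $c_i=c'_i=x'_i=0$, $h_i=h'_i=1$ and $f'_i=f$. Its profit is

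$$P(Y,a)=Ra-\mathrm{WIP}(Y,a)-f|Y|,$$

where $\mathrm{WIP}$ is the expected number of products in the line. We reduce Clique to a problem about a quadratic form on a chain, and then build that form into a plain system.

### 5.1. A quadratic form on a chain

Fix an integer $W\ge1$ and put $\beta=14W$. For a vector $y$ of length $2^j$ with $j\ge1$, let $y'$ be its first half, and let $y''$ be its second half read backwards.

Every vector of length one is *regular*. A longer vector $y$ is *regular* if $y'$ is regular and $y''$ is obtained from $y'$ by adding one integer $d_j$ to all entries. The *digits* of $y$ are then those of $y'$ followed by $d_j$.

Translating a regular vector preserves its regularity and its digits. The entries of a regular vector are the numbers $y_1+\sum_{i\in S}d_i$ for $S\subseteq\{1,\dots,j\}$. Each appears at a position $t(S)$ that does not depend on $y$; the order is the reflected Gray code.

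For a regular $y\in\{0,\dots,W\}^{2^j}$ put $V(y)=\sum_id_i\beta^{j-i}$. Since $|d_i|\le W$ and $\beta>2W$, the integer $V(y)$ determines the digits.

For $|\gamma|\le\frac12$ we define a linear form $\Lambda_j^\gamma$ and a quadratic form $F_j^\gamma$. Let $\Lambda_0^\gamma=\gamma y_1$ and $F_0^\gamma=\gamma^2y_1^2$. For $j\ge1$ put $\bar\gamma=1-\gamma$. Let $\Lambda',F'$ be the forms of order $j-1$ with parameter $-2\bar\gamma/\beta$, evaluated at $y'$. Let $\Lambda'',F''$ be those with parameter $2/\beta$, evaluated at $y''$. Both parameters lie in $[-\frac12,\frac12]$. Write $u=y'_1$ and $v=y''_1$, and let $w$ be the difference of the two middle entries of $y$. Set

$$\Lambda_j^\gamma=\frac\beta2(\Lambda'+\Lambda''),\qquad F_j^\gamma=\frac{\beta^2}2(F'+F'')-\Omega,$$

where

$$\Omega=\bar\gamma^2u^2+v^2+\bar\gamma(u^2+v^2-w^2).$$

**Proposition 5.1.** *Let $y\in\{0,\dots,W\}^{2^j}$ and $\Delta=F_j^\gamma(y)-\Lambda_j^\gamma(y)^2$. If $y$ is regular, then $\Delta=0$ and $\Lambda_j^\gamma(y)=V(y)+\gamma y_1$. Otherwise $\Delta\ge1$.*

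**Proof.** The case $j=0$ is immediate. For $j\ge1$ let $\Delta'=F'-\Lambda'^2$ and $\Delta''=F''-\Lambda''^2$. Both are nonnegative by induction, and

$$\Delta=\frac{\beta^2}2(\Delta'+\Delta'')+\Bigl(\frac\beta2(\Lambda'-\Lambda'')\Bigr)^2-\Omega .$$

Since $\frac12\le\bar\gamma\le\frac32$, we have $\Omega\le7W^2$. If $y'$ or $y''$ is not regular, then neither is $y$, and $\Delta\ge98W^2-7W^2\ge1$.

If both are regular, then $\Delta'=\Delta''=0$ and

$$\frac\beta2(\Lambda'-\Lambda'')=7W\bigl(V(y')-V(y'')\bigr)-\bar\gamma u-v.$$

If $V(y')\ne V(y'')$, then $y$ is not regular. The last expression has absolute value at least $4W$, so $\Delta\ge9W^2\ge1$.

If $V(y')=V(y'')$, then the halves have the same digits, so $y$ is regular with $d_j=v-u=\pm w$. In this case $\Omega=(\bar\gamma u+v)^2$, and so $\Delta=0$. Also $\Lambda_j^\gamma=\beta V(y')-\bar\gamma u+v=V(y)+\gamma y_1$. $\square$

A *chain* is a pair of functions on $\{0,\dots,W\}^m$ of the form

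$$F(y)=\sum_{t=1}^mu_t(y_t)-\sum_{t=2}^mJ_ty_{t-1}y_t,\qquad\Lambda(y)=\sum_{t=1}^mb_ty_t,$$

with rational data and $J_t\ge1$, such that $F-\Lambda^2$ takes values only in $\{0\}\cup[1,\infty)$. A *zero* of the chain is a vector at which $F=\Lambda^2$. Its *height* is the least integer $H\ge2$ that bounds $m$, $W$ and all $|u_t(y)|$, $|b_t|$ and $J_t$.

**Proposition 5.2.** *Given a graph on $\nu$ vertices and an integer $k\ge2$, one can construct in time $2^{O(k)}\nu^{O(1)}$ a chain with $m=2^k$, $W=4k\nu^3$ and $\log H=O(k\log(k\nu))$ that has a zero if and only if the graph has a $k$-clique.*

**Proof.** Start with $F_k^0$ and $\Lambda_k^0$. Products of two distinct entries arise only from the terms $w^2$. Each pair of adjacent positions is the middle pair in exactly one step of the recursion. If that step has depth $i$, it gives $J_t=2\bar\gamma(\beta^2/2)^i\ge1$. All coefficients have numerators and denominators bounded by $\beta^{O(k)}$.

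We use the standard Sidon encoding. Number the vertices $1,\dots,\nu$ and let $\sigma(v)=v+(2\nu+1)v^2\le4\nu^3$. The sum $\sigma(u)+\sigma(v)$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$. Add a penalty of $1$ to $F_k^0$ for each of the following conditions that fails:

* $y_{t(\emptyset)}=0$;
* for each $i$, the entry $y_{t(\{i\})}$ equals $\sigma(v)$ for some vertex $v$;
* for each $i<j$, the entry $y_{t(\{i,j\})}$ equals $\sigma(u)+\sigma(v)$ for some edge $uv$.

Each penalty depends on one entry, so by Proposition 5.1 we obtain a chain. Its zeros are exactly the regular vectors with $y_1=0$ whose digits encode $k$ pairwise adjacent vertices. All entries of such a vector lie in $\{0,\dots,W\}$. $\square$

### 5.2. From a chain to a production line

Fix a chain of height $H$. In this subsection $O(\cdot)$ hides a factor bounded by a fixed polynomial in $H$. We take $\varepsilon=H^{-c}$, where $c$ is a sufficiently large absolute integer constant. Put

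$$n=4W,\quad K=2n^2HW,\quad\delta=2\varepsilon^{14},\quad\theta_t=1-(t-1)\varepsilon^2,\quad\pi(y)=1-\frac1{n-y}.$$

For $y,z\in\{0,\dots,W\}$ let

$$\Phi(y,z)=K\sum_{j=0}^{z}\frac{\pi(y)}{\pi(j-\frac12)}-Kz .$$

On $[0,W]$ we have $\frac23\le\pi<1$ and $\pi'\le-1/n^2$. Hence $\Phi(y,j)-\Phi(y,j-1)$ is at most $-HW$ for $j\le y$, and at least $HW$ for $j>y$. It follows that

$$\Phi(y,z)-\Phi(y,y)\ge HW|z-y|.\tag{4}$$

Let $\tilde u_t(y)=u_t(y)-\Phi(y,y)$ for $t<m$, and let $\tilde u_m=u_m$.

The line consists of blocks $A_1,B_1,A_2,\dots,B_{m-1},A_m$, in this order. The position of the QCS in $A_t$ will represent $y_t$. Block $B_t$ will copy this value and couple it to $y_{t+1}$. The fixed cost is $f=\varepsilon^4/2$. We specify the yields through the *level* $q_{0i}$ of each machine. A machine *sees* the level at the last QCS before it (level $1$ if there is none), and its flow is $a$ times that level.

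*Block $B_t$* has machines $j=0,\dots,W$. Machine $j$ has mean time $\delta K/(\varepsilon^2\pi(j-\frac12))$ and level $\theta_{t+1}-\delta J_{t+1}j/\varepsilon^2$.

*Block $A_t$* has machines $j=0,\dots,n$, with mean times

$$x_{1,0}=\tfrac12,\qquad x_{t,0}=\varepsilon^2K/J_t\ \ (t\ge2),\qquad x_{t,j}=\varepsilon^2\bigl(1+4\varepsilon b_tj/\theta_t\bigr)\ \ (j\ge1).$$

Machine $j$ has level $\alpha_t(\min\{j,W\})$, chosen as follows. Define the *saving*

$$S_t(y,a)=\sum_{j=y+1}^n\bigl[\psi(a\theta_tx_{t,j})-\psi(a\alpha_t(y)x_{t,j})\bigr].$$

As a function of $\alpha_t(y)\in[0,\theta_t]$, the value $S_t(y,1)$ vanishes at $\theta_t$ and has slope $-(n-y)\varepsilon^2(1+O(\varepsilon))$. By bisection we find, in polynomial time, a rational $\alpha_t(y)$ with

$$\bigl|S_t(y,1)-\varepsilon^4+\delta\tilde u_t(y)\bigr|\le\varepsilon^{15}.\tag{5}$$

It satisfies

$$\alpha_t(y)=\theta_t-\frac{\varepsilon^2}{n-y}+O(\varepsilon^3)=\theta_{t+1}+\varepsilon^2\pi(y)+O(\varepsilon^3).\tag{6}$$

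The levels within $B_t$ vary by $O(\varepsilon^{12})$. Together with (6), this shows that the levels are positive, at most $1$, and non-increasing along the line. Their consecutive ratios are therefore valid yields. The line has $N\le7mW$ machines.

Let $Q(a)$ be the work in process that would result if every machine of $A_t$ saw the level $\theta_t$ and every machine of $B_t$ saw $\theta_{t+1}$. Put

$$\kappa_t=\varepsilon^4+2\theta_t\varepsilon^6+4\varepsilon^7b_t(n+1),\qquad R_0=Q'(1)-\sum_{t=1}^m\kappa_t=2+O(\varepsilon^2),$$

and let $P_0=R-Q(1)+m\varepsilon^4-(2m-1)f$.

A configuration is *proper* if it has exactly one QCS in each block, after one of the machines $0,\dots,W$. We denote these positions by $y_t$ in $A_t$ and by $z_t$ in $B_t$.

**Proposition 5.3.** *Let $|R-R_0|\le\varepsilon^8$. Then every optimal configuration is proper. If the chain has no zero, the maximum profit is less than $P_0-\delta/2$. If it has a zero, the maximum profit exceeds $P_0-\delta/2$, and the vector $y$ of every optimal configuration is a zero.*

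**Proof.** The first machine restricts the rate to $0\le a<2$. Write $a=1+e$. Since $\psi(a/2)=1+2e+2e^2/(1-e)$ and all other mean times are $O(\varepsilon^2)$,

$$Q(a)=Q(1)+Q'(1)e+\frac{2e^2}{1-e}+O(\varepsilon^4e^2).\tag{7}$$

*Step 1: optimal configurations are proper.* All levels are $1-O(\varepsilon^2)$, and the first machine always has flow $a$. So $\mathrm{WIP}(Y,a)=Q(a)+O(\varepsilon^4)$ for every $Y$, and

$$P(Y,a)=R-Q(1)-\frac{2e^2}{1-e}+O(\varepsilon^4).$$

Comparison with $a=1$ shows that an optimal solution has $e=O(\varepsilon^2)$. Fix such a solution. Consider a machine other than the first, with mean time $x$. Lowering the level it sees by $\xi$ lowers its work in process by $x\xi(1+O(\varepsilon))$. Also, adding a QCS never raises a flow.

Suppose that $A_t$ has no QCS. By (6), adding one after its machine $0$ saves at least $\varepsilon^4(1-O(\varepsilon))>f$ on its machines $1,\dots,n$. Suppose that $B_t$ has no QCS. Adding one after its machine $0$ saves at least $\frac23(K/J_{t+1})\varepsilon^4(1-O(\varepsilon))>f$ on machine $0$ of $A_{t+1}$. Hence every block has a QCS.

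Suppose that $A_t$ has several QCSs, and delete all but the first. This affects only the machines $1,\dots,n$ of $A_t$ and, if $t<m$, those of $B_t$. Their mean times total $4W\varepsilon^2+O(\varepsilon^3)$. The levels they see rise by at most $\alpha_t(0)-\alpha_t(W)=\varepsilon^2/(12W)+O(\varepsilon^3)$. So the work in process rises by at most $\varepsilon^4/3+O(\varepsilon^5)<f$. The same deletion in $B_t$ raises it by $O(\varepsilon^{14})<f$. Hence every block has exactly one QCS.

Finally, moving the QCS of $A_t$ from a position beyond $W$ to position $W$ lowers the flow at machine $W+1$ and raises no flow. So the configuration is proper.

*Step 2: the savings.* Fix $t$ and $y$, and write $\theta=\theta_t$ and $\alpha=\alpha_t(y)$. Expanding $\psi$ in a geometric series gives

$$S_t(y,a)=\sum_{i\ge1}g_ia^i,\qquad g_i=(\theta^i-\alpha^i)\sum_{j>y}x_{t,j}^{\,i},\qquad 0\le g_i\le in\varepsilon^2(2\varepsilon^2)^i .$$

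Thus $\partial_a^2S_t=O(\varepsilon^6)$ on $[0,2]$, and $\partial_aS_t(y,1)=S_t(y,1)+g_2+O(\varepsilon^8)$. By (5), $g_1=\varepsilon^4(1+O(\varepsilon^2))$. The mean of $j$ over $y<j\le n$ is $(n+y+1)/2$, so

$$\frac{\sum_{j>y}x_{t,j}^2}{\sum_{j>y}x_{t,j}}=\varepsilon^2\Bigl(1+\frac{2\varepsilon b_t(n+y+1)}{\theta}+O(\varepsilon^2)\Bigr).$$

Multiplying by $g_1(\theta+\alpha)$ gives $g_2=2\theta\varepsilon^6+4\varepsilon^7b_t(n+y+1)+O(\varepsilon^8)$. Therefore

$$\partial_aS_t(y,1)=\kappa_t+4\varepsilon^7b_ty+O(\varepsilon^8).$$

Write $e=\varepsilon^7\lambda$. By (5) and Taylor's formula,

$$S_t(y,a)=\varepsilon^4+\kappa_te+\delta\bigl(2\lambda b_ty-\tilde u_t(y)\bigr)+O(\varepsilon^{15}+\varepsilon^8|e|+\varepsilon^6e^2).\tag{8}$$

*Step 3: the profit of a proper configuration.* We compare its work in process with $Q(a)$, for any $a\in[0,2)$.

* Machines $0,\dots,y_1$ of $A_1$ see $\theta_1=1$ and contribute no difference.
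* Machines $y_t+1,\dots,n$ of $A_t$ contribute $-S_t(y_t,a)$.
* Machines $0,\dots,z_t$ of $B_t$ see $\alpha_t(y_t)$. By (6) they contribute $a\delta(\Phi(y_t,z_t)+Kz_t)+O(\varepsilon^{15})$.
* The remaining machines of $B_t$ contribute $O(\varepsilon^{24})$.
* Machines $0,\dots,y_{t+1}$ of $A_{t+1}$ see $\theta_{t+1}-\delta J_{t+1}z_t/\varepsilon^2$. They contribute $-a\delta z_t(K+J_{t+1}y_{t+1})+O(\varepsilon^{15})$.

Replacing the factor $a$ by $1$ in these expressions causes an error of $O(\varepsilon^{14}|e|)$. Now add the contributions and use (7) and (8). The terms $Re$, $-Q'(1)e$ and $\sum_t\kappa_te$ sum to $(R-R_0)e=O(\varepsilon^8|e|)$. After division by $\delta$ we obtain

$$\frac{P_0-P(Y,a)}{\delta}=F(y)-2\lambda\Lambda(y)+\frac{\lambda^2}{1-e}+E+O\bigl(\varepsilon(1+\lambda^2)\bigr),\tag{9}$$

where

$$E=\sum_{t<m}\bigl[\Phi(y_t,z_t)-\Phi(y_t,y_t)-J_{t+1}(z_t-y_t)y_{t+1}\bigr].$$

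By (4), $E\ge0$. Also $E=0$ when $z_t=y_t$ for all $t<m$.

We have $F\ge0$, $|\Lambda|\le H^3$ and $0<1-e\le2$. So if $|\lambda|\ge10H^3$, the right side of (9) is at least $\lambda^2/2-\lambda^2/5-\lambda^2/10\ge1$. If $|\lambda|<10H^3$, it equals

$$\bigl(F(y)-\Lambda(y)^2\bigr)+\bigl(\lambda-\Lambda(y)\bigr)^2+E+O(\varepsilon).$$

Thus the right side of (9) is at least $\frac34$ whenever $y$ is not a zero. If $y$ is a zero, the choice $z_t=y_t$ and $\lambda=\Lambda(y)$ makes it at most $\frac14$. $\square$

### 5.3. The lower bound

ETH states that, for some $c_0>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{c_0n})$. It implies that 3-colorability of graphs with $n_0$ vertices cannot be decided in time $2^{o(n_0)}$ [4,9]. Likewise, unless $\mathrm{FPT}=\mathrm{W}[1]$, $k$-Clique cannot be solved in time $2^{O(k)}\nu^{O(1)}$ [4].

**Theorem 5.4.** *The following statements hold even for plain systems.*

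1. *Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial time algorithm finds an optimal configuration, or decides whether the maximum profit reaches a given rational number.*
2. *Under ETH, neither task can be done in time $N^{o(\log N)}$ times a polynomial in the input length.*
3. *Under ETH, no algorithm, given $\omega>0$, finds a configuration that is optimal for some price in $[r_G,(1+\omega)r_G]$ in time $(1/\omega)^{o(1)}$ times a polynomial. The same holds for expected time if ETH holds for randomized algorithms.*

**Proof.** Apply Propositions 5.2 and 5.3 with $R=R_0$. An instance of $k$-Clique becomes a plain system whose size and construction time are $2^{O(k)}\nu^{O(1)}$. An optimal configuration decides the instance, since we can test whether its vector $y$ is a zero. So does a comparison of the maximum profit with $P_0-\delta/2$. This proves part 1.

For part 2 we use the usual grouping reduction [4]. Split the $n_0$ vertices of a 3-colorability instance into $k=\lceil\sqrt{n_0}\rceil$ groups of size at most $k$. Form a graph whose vertices are the proper colorings of single groups. Join two of them if they belong to different groups and are compatible. This graph has $\nu\le k3^k$ vertices, and it has a $k$-clique exactly when the instance is 3-colorable. The resulting system has size $2^{O(\sqrt{n_0})}$, so the stated time would be $2^{o(n_0)}$.

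For part 3, take the same system and $\omega=\varepsilon^8/3$. Proposition 5.3 covers every price in $[r_G,(1+\omega)r_G]$. Moreover, $\log(1/\omega)=O(\log H)=O(n_0)$. So the stated time would again be $2^{o(n_0)}$. $\square$

If the decision version were NP-hard, Proposition 3.3 would give a quasi-polynomial algorithm for 3-SAT. Under ETH, therefore, it is neither in P nor NP-hard.

## 6. Discussion

Without holding costs, the optimal rate is found among $O(N^2)$ saturating rates [15]. With holding costs, and assuming ETH, no list of rates computable in polynomial time can always reveal an optimal configuration. The saturating rates nevertheless remain useful: they determine the cells in which a simple refinement finds the exact optimum quickly at most prices.

The hard lines of Section 5 need finely tuned data. Corollary 4.5 shows that this is necessary, since a small random change of the price makes any line easy in expectation. Part 3 of Theorem 5.4 shows that, under ETH for randomized algorithms, the factor $\omega^{-1/2}$ cannot be made subpolynomial in $1/\omega$. We do not know whether the exponent $\frac12$ is the best possible. We have not tried to optimize the polynomial $g$, and have not tested the algorithm numerically.

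Our analysis uses the Jackson network formula for the work in process. Finite buffers and general processing times are left open. So is imperfect inspection, where the flow through a station depends on more than the position of the last QCS.
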